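# Balanced Best-Match Learning and the Logarithmic Price of Limited Memory in Tabular Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how many extra samples a learner needs when it cannot store a transition model. We study tabular policy evaluation under squared error, with a fixed discount factor $\gamma$ and $n$ synchronous samples per state, where $n$ is known in advance. We introduce *balanced best-match learning*, which keeps $k$ transitions and a constant number of values per state. On every process whose rewards have bounded conditional second moments, its mean squared error exceeds that of the full model-based estimate by $2\kappa\ln(n/k)/n^2$ plus a lower-order term, where $\kappa$ is an explicit constant of the process. For a fixed process with nonzero asymptotic variance, this amounts to $O(\log n)$ extra samples per state, even when $k=1$. We also prove a lower bound for all learners with limited memory, on average over Dirichlet–Gaussian priors. When $k$ is sufficiently far below both $n$ and the number of states, the two bounds agree, including the leading constant. The worst-case price over these priors is $(2\gamma^2+o(1))\ln(n/k)$ samples per state. The upper bound extends to control when rewards are bounded, optimal actions are separated by a gap, and $k$ is large enough to identify them.

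**Keywords:** reinforcement learning, temporal-difference methods, sparse models, second-order efficiency, memory lower bounds

## 1. Introduction

A *reinforcement learning* agent must estimate long-term values from sampled transitions. A *model-based* agent counts the transitions and solves the Bellman equations of the resulting empirical model. With $S$ states, this can take space proportional to $S^2$. A *model-free* agent uses each transition in a *temporal-difference* (TD) update (Sutton, 1988) and then discards it. It needs far less space, but cannot revise an update when the value of the next state becomes better known.

Van Seijen et al. (2011) proposed *best-match learning* as a bridge between the two. Some samples are kept in a sparse model, the rest are summarized by model-free values, and a system of equations combines both. They proved convergence and observed that performance improves with the size of the model. Their stated aim was to make the best possible use of the available space. This raises two questions. How much must any learner lose when its space is limited, and which method loses no more than that?

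Later work shows that the loss is invisible in the usual measures. Model-free methods attain minimax sample complexity up to logarithmic factors (Sidford et al., 2018; Zurek and Chen, 2026; arXiv:2612.20059). With averaging, they also attain the optimal asymptotic variance (Polyak and Juditsky, 1992; Li et al., 2023). The separations of Sun et al. (2019) and Tu and Recht (2019) concern non-tabular problems and restricted classes of algorithms. Lower bounds for arbitrary memory-limited learners are known for problems such as parity learning (Raz, 2016).

Two methods with the same asymptotic variance are classically compared by their *deficiency*: the number of extra samples that one needs to match the other (Hodges and Lehmann, 1970). Deficiency is determined by the second term of the mean squared error. The sharpest bounds we know for linear-memory stochastic approximation have a second term of order $n^{-3/2}$ (Li et al., 2022; Durmus et al., 2025). This guarantees a deficiency of only $O(\sqrt n)$.

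In this article, we reduce the deficiency to $O(\log n)$ and prove that the logarithm is necessary. On a natural family of priors we also determine its coefficient and its dependence on the amount of memory. The optimum is attained by a form of best-match learning.

Section 2 defines the setting. Section 3 introduces *balanced* sequences of value estimates and an exact formula for their error. Section 4 turns this formula into an algorithm and gives its second-order error, with a remainder bound that does not depend on $S$. Section 5 presents the lower bound and the resulting trade-off between memory and samples. Sections 6 to 8 discuss the results, list open questions and conclude. The longer proofs are in the appendices.

## 2. Background

Fixing a policy in a Markov decision process (MDP) gives a *Markov reward process* with $S$ states, transition matrix $P$, mean rewards $r$ and discount factor $\gamma\in(0,1)$. We write

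$$H=\frac1{1-\gamma},\qquad A=I-\gamma P,\qquad G=A^{-1},\qquad V=Gr .$$

Data arrive in $n$ independent, identically distributed *rounds*. Round $t$ supplies one reward and one next state for every state. We represent it by a vector $R_t$ and a stochastic zero-one matrix $P_t$, with $ER_t=r$ and $EP_t=P$. We assume that, for some $\rho$,

$$E[R_t(s)^2\mid P_t]\le\rho^2\quad\text{for all } s. \tag{1}$$

This covers bounded rewards and rewards with independent Gaussian noise.

The model-based, or *certainty-equivalence*, estimate is $V^{CE}=(I-\gamma\bar P_n)^{-1}\bar r_n$, where bars denote averages over the rounds. Let $\delta_t=R_t+\gamma P_tV-V$ be the TD error at the true values. Two quantities govern our results:

$$\sigma^2(s)=E\big[(G\delta_1)(s)^2\big],\qquad \kappa(s)=E\Big[\big(\gamma G(P_2-P)G\delta_1\big)(s)^2\Big].$$

The first is the asymptotic variance of $V^{CE}(s)$. The second measures the noise created when the value error due to one round is passed through the transitions of another.

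Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\gamma$, and $C$ may change between occurrences. We write $|\cdot|_\infty$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean or Frobenius norm.

## 3. Balanced Update Targets

The certainty-equivalence estimate makes the TD errors of all rounds sum to zero. It does so with a single value vector, which is known only after the last round. We keep the zero sum but let the vector change between rounds.

**Definition 1** *A sequence of vectors $y_1,\dots,y_n$ is balanced if*

$$\sum_{t=1}^n\big(R_t+\gamma P_ty_t-y_t\big)=0 .$$

**Lemma 2** *Every balanced sequence satisfies*

$$\sum_{t=1}^n(y_t-V)=G\sum_{t=1}^n\delta_t+G\sum_{t=1}^n\eta_t,\qquad \eta_t=\gamma(P_t-P)(y_t-V).$$

**Proof** For each $t$,

$$R_t+\gamma P_ty_t-y_t=\delta_t+\eta_t-A(y_t-V). \tag{2}$$

Sum over $t$ and multiply by $G$. ■

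The first sum on the right is the leading term of the model-based error. If $y_t$ is chosen before round $t$ is seen, then $\eta_t$ is a martingale difference, with variance controlled by the squared error of $y_t$. A learner should therefore keep each $y_t$ close to $V$ while steering the running sum of TD errors to zero.

## 4. Balanced Best-Match Learning

In this section, we construct a balanced sequence in small space. Model-free updates keep the running sum small, and a sparse model removes what remains.

### 4.1 Balanced Best-Match Equations

We call $b_t=\sum_{i\le t}(R_i+\gamma P_iy_i-y_i)$ the *balance* after round $t$.

**Definition 3** *Given $k$ stored rounds with averages $\bar r,\bar P$, and a balance $b$ from earlier rounds, the balanced best-match equations are*

$$y=b/k+\bar r+\gamma\bar Py. \tag{3}$$

Using their solution in each of the $k$ stored rounds brings the balance to exactly zero. As in van Seijen et al. (2011), the equations combine a sparse model with one vector that summarizes the discarded samples. Here that vector holds their TD errors, where the original equations use a value estimate. For $k=1$ the sparse model is a last-visit model.

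Before the final rounds, we spread the balance evenly over the rounds that remain. The ideal choice is

$$y_{t+1}=V+G\,\frac{b_t}{n-t},$$

whose expected TD error is $-b_t/(n-t)$. Each of the two terms is a value function, so each can be learned by TD updates.

Dividing an imbalance by the remaining time is the re-solving rule of online resource allocation, where it yields regret of nearly logarithmic order (Li and Ye, 2022). Keeping an estimate together with an unpropagated residual is familiar from push algorithms (Andersen et al., 2006).

### 4.2 Balanced Best-Match Evaluation

In Algorithm 1, $x$ is an ordinary TD estimate and $u$ is its running average. The vector $z$ tracks the value of the reward $b_t/(n-t)$, and $W$ accumulates the sequence $y_t$.

**Algorithm 1** Balanced Best-Match Evaluation

```
 1: store rounds 1,...,k; let x solve Equation 3 with b = 0
 2: u ← x;  W ← k·x;  b ← 0;  z ← 0;  discard the stored rounds
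 3: for t = k+1,...,n−k do
 4:     y ← u + z;  c ← b/(n−t+1)
 5:     observe R_t and P_t
 6:     W ← W + y
 7:     b ← b + R_t + γ P_t y − y
 8:     z ← z + (n−t)^(−1/2) · (c + γ P_t z − z)
 9:     u ← u + (x − u)/t
10:     x ← x + t^(−1/2) · (R_t + γ P_t x − x)
11: end for
12: store rounds n−k+1,...,n; let y solve Equation 3
13: return V^B = (W + k·y)/n
```

The algorithm stores $O(kS)$ numbers. Apart from solving two sparse systems, it performs a constant number of operations per transition.

**Theorem 4** *Let $1\le k\le n/4$. For every process satisfying (1) and every state $s$,*

$$E\big(V^{CE}(s)-V(s)\big)^2=\frac{\sigma^2(s)}n+\frac{O(\rho^2)}{n^2},\tag{4}$$

$$E\big(V^{B}(s)-V(s)\big)^2=\frac{\sigma^2(s)}n+\frac{2\kappa(s)\ln(n/k)+O\big(\rho^2\sqrt{\ln(n/k)}\big)}{n^2},\tag{5}$$

$$E\big(V^{B}(s)-V^{CE}(s)\big)^2=\frac{2\kappa(s)\ln(n/k)+O\big(\rho^2\sqrt{\ln(n/k)}\big)}{n^2}.\tag{6}$$

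The proof is in Appendix A. For a fixed process with $\sigma^2(s)>0$ and $n/k\to\infty$, Equations 4 and 5 show that Algorithm 1 with $n$ rounds matches the full model with $n-d$ rounds, where

$$d=\Big(\frac{2\kappa(s)}{\sigma^2(s)}+o(1)\Big)\ln\frac nk .$$

The factor 2 has two sources. Early in the run, $V$ is known only to squared error of order $1/t$. Late in the run, removing the balance requires squared deviations of order $1/(n-t)$. Each source contributes one harmonic sum.

### 4.3 Balanced Best-Match Control

In an MDP with action set $\mathcal A$, a round supplies one sample for every state-action pair. We compute an optimal policy $\hat\pi$ of the model formed by the first $k$ rounds. We then apply Algorithm 1, starting with those same rounds, to the chain of pairs $(s,a)\to(s',\hat\pi(s'))$.

**Corollary 5** *Suppose rewards lie in $[0,1]$ and, in every state, the largest optimal Q-value exceeds all others by at least $\Delta>0$. If $C\Delta^{-2}\ln(S|\mathcal A|n)\le k\le n/4$, then Equations 4 to 6 hold for the estimation of $Q^*$. Here $V^{CE}$ is replaced by the optimal Q-values of the full empirical MDP, and $\sigma^2,\kappa$ are those of the chain of pairs under the optimal policy.*

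The proof is in Appendix B.

## 5. The Price of Limited Memory

We now show that both harmonic sums are unavoidable, whatever the learner stores and however much it computes.

### 5.1 A Lower Bound for All Learners

**Definition 6** *A $B$-bit learner has a memory $M_t\in\{0,1\}^B$, which is an arbitrary function of $t$, $M_{t-1}$ and round $t$. Its output $\hat V$ is an arbitrary function of $M_{n-1}$ and round $n$. All these functions may depend on a random seed independent of the process and the data.*

Let $\alpha\ge2$ be an integer, and let $P^0$ be any stochastic matrix with entries at most $1/\alpha$. The prior $\Pi(\alpha,P^0)$ makes the following independent draws:

- Row $s$ of $P$ is Dirichlet with parameter vector $\alpha P^0_s$.
- The mean reward $r(s)$ is $N(0,1/\alpha)$.

Given the process, transitions are independent across states, and observed rewards have independent $N(0,1)$ noise. When all entries of $P^0$ equal $1/S$, we write $\Pi_\alpha$. Under $\Pi_S$, the matrix $P$ is uniform over all stochastic matrices.

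The *risk* of an estimate is $E\|\hat V-V\|_2^2/S$, averaged over the prior. With unlimited memory, it is minimized by the posterior mean $V^{\rm Bayes}$. We write $\mathcal R(m)$ for this minimum with $m$ rounds.

**Theorem 7** *Let $2\le\alpha\le n/2$ and put $\varepsilon=\sqrt{(B/S+\ln(Sn))/\alpha}$. Under $\Pi(\alpha,P^0)$, every $B$-bit learner satisfies*

$$\frac1S\,E\|\hat V-T\|_2^2\ \ge\ \frac{2\gamma^2(1-C\varepsilon)\ln(n/\alpha)-C}{n^2}$$

*for both $T=V^{CE}$ and $T=V^{\rm Bayes}$. In particular, its risk exceeds $\mathcal R(n)$ by at least the right-hand side.*

The proof is in Appendix C. Its idea is that reward information arriving in round $t+1$ must be propagated through the model, part of which the learner has already forgotten. The resulting errors are orthogonal across rounds, so their variances add.

For example, take a uniformly random transition matrix, with $n/S\to\infty$ and $\ln n=o(S)$. Every learner with $o(S^2)$ bits then has excess risk at least $(2\gamma^2-o(1))\ln(n/S)/n^2$.

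### 5.2 The Trade-Off between Memory and Samples

**Definition 8** *The deficiency $D(B,n,\Pi)$ is the least integer $d\ge0$ such that some $B$-bit learner using $n$ rounds has risk at most $\mathcal R(n-d)$ under $\Pi$.*

**Theorem 9** *Fix $\gamma\in(0,1)$ and a sufficiently large integer $C_0$, depending only on $\gamma$. Put $\ell=\lceil\ln(Sn)\rceil$ and $B=C_0kS\ell$. Let $S$, $n$ and $k\ge1$ vary so that $k\ell^2\le S$ and $\ln(n/k)/\ln\ell\to\infty$. Then*

$$\max_{\ell^2\le\alpha\le\min(S,\,n/\ell)}D(B,n,\Pi_\alpha)=\big(2\gamma^2+o(1)\big)\ln\frac nk .$$

*The lower bound holds at $\alpha=k\ell^2$. For every $\alpha$ in the range, the upper bound is achieved by Algorithm 1, run with a slightly reduced discount factor and followed by a fixed linear map.*

The proof is in Appendix D. The budget $B$ corresponds to $O(k)$ words per state. If $n=S^a$ and $k=S^\theta$ with $0\le\theta<\min(1,a)$, the price is $(2\gamma^2+o(1))(a-\theta)\ln S$ samples per state.

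## 6. Discussion

Theorem 9 answers the two questions of the introduction on the priors $\Pi_\alpha$. Limited memory has a positive price, and a sparse model combined with a few model-free vectors pays the smallest possible worst-case price, to leading order. No other encoding of experience improves the leading constant. Enlarging the sparse model helps, but only through $\ln k$.

The price can be much larger when the quantity of interest has small variance. Consider estimating the continuation value $V-r=\gamma PV$. At the end of Appendix D we show that its deficiency is at least a constant times $\alpha\ln(n/\alpha)/\ln S$, provided $\varepsilon$ and $\alpha/n$ are small enough. Under $\Pi_S$, this is at least nearly linear in the number of states.

The closest statistical precedent we know is due to Liu and Ihler (2014). They express the second-order information lost by combining separate maximum-likelihood estimates in terms of statistical curvature. There the summary of each part of the data is prescribed, whereas our learner may retain any function of its past.

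The results have several limits. Sampling is synchronous, $n$ is known, and we do not track how the remainders depend on $\gamma$. The coefficient $2\kappa$ is proved optimal only in the setting of Theorem 9. It cannot be optimal for every process, since a process with few successors per state has a small full model. Finally, the lower bound on excess risk is relative to the Bayes estimate. For certainty equivalence we bound only the distance to it, because a learner that knows the prior can gain on it by shrinkage.

## 7. Future Work

Lemma 2 is algebraic and has analogues for linear function approximation and for a single trajectory. Extending Theorem 4 to a trajectory would require handling random visit counts and dependent samples. It is also open whether the same coefficient can be attained at all times simultaneously, without knowing $n$. For processes with a few likely successors and many unlikely ones, we expect that the likely ones should be stored permanently, so that they no longer contribute to $\kappa$.

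## 8. Conclusion

In synchronous tabular policy evaluation, a learner with linear memory can stay within logarithmically many samples of the full model-based estimate, with a coefficient that depends on the process. It does so by choosing value estimates whose TD errors sum to zero and returning their average. On Dirichlet–Gaussian priors, in the range of Theorem 9, this attains the optimal worst-case trade-off between memory and samples, including the leading constant.

## Appendix A. Proof of Theorem 4

### A.1 Preliminaries

Both estimates are linear in the rewards, so we take $\rho=1$. Constants in this appendix depend only on an upper bound for $H$. For a random vector, define

$$\|X\|_*=\max_s\big(EX(s)^2\big)^{1/2}.$$

We use three elementary facts.

1. For a deterministic matrix $J$, $\|JX\|_*\le|J|_\infty\|X\|_*$.
2. If $X$ is independent of round $t$, then $\|P_tX\|_*$ and $\|(P_t-P)X\|_*$ are at most $\|X\|_*$.
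3. For martingale differences, $\|\sum X_t\|_*^2\le\sum\|X_t\|_*^2$.

Also, $|G|_\infty=H$, $\|\delta_t\|_*\le C$, $\kappa(s)\le C$, and $|I-\beta A|_\infty\le1-\beta/H$ for $0\le\beta\le1$.

Fix the state $s$. Put $\xi_t=(G\delta_t)(s)$, $\Xi=\sum_{t\le n}\xi_t$ and $\Lambda=E[\xi_1P_1]$. The $\xi_t$ are independent and centered, with variance $\sigma^2(s)\le C$.

**Lemma 10** *Let $\bar P,\bar r,\bar\delta$ be averages over a block of $m$ rounds. Let $\hat G=(I-\gamma\bar P)^{-1}$, and let $\Xi^\circ$ be the sum of $\xi_t$ over the block.*

*(a) The vector $q=m(\hat G\bar r-V-G\bar\delta)$ satisfies $\|q\|_*\le C$ and $|E[\Xi^\circ q]|_\infty\le C$.*

*(b) We have $|E\hat G-G|_\infty\le C/m$ and $|E[\Xi^\circ\hat G]-\gamma G\Lambda G|_\infty\le C/m$. If $c$ is independent of the block, then $\|(\hat G-G)c\|_*\le C\|c\|_*/\sqrt m$.*

**Proof** (a) Expand $\hat G\bar r=\sum_j\gamma^j\bar P^j\bar r$. The vector $\bar P^j\bar r$ is the average of the kernels $P_{t_1}\cdots P_{t_j}R_{t_0}$ over all index tuples. Conditioning on all transitions and using (1) shows that each kernel has norm at most 1.

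Let $\omega_j\le(j+1)^2/m$ be the fraction of tuples with a repeated index, and let $N_j$ be their contribution to the average. Then $\|N_j\|_*\le\omega_j$. Each kernel involves at most $j+1$ rounds, so $|E[\Xi^\circ N_j]|_\infty\le C(j+1)\omega_j$.

For $j<m$, the average over tuples of distinct indices is a U-statistic. Its decomposition (Hoeffding, 1948) is $P^jr+U_j+U_j'$. The linear part is

$$U_j=P^j(\bar r-r)+\sum_{i=1}^jP^{i-1}(\bar P-P)P^{j-i}r .$$

The remainder $U_j'$ is uncorrelated with every function of a single round. The variance of the U-statistic's component of order $i$ is $\binom{j+1}{i}/\binom mi$ times that of the symmetrized kernel's component of order $i$. For $i\ge2$ this ratio is at most $((j+1)/m)^2$, so $\|U_j'\|_*\le(j+1)/m$. For $j\ge m$, we have $\omega_j=1$; we define $U_j$ by the same formula and set $U_j'=0$.

The formula for $U_j$ gives $\|U_j\|_*\le j+1$, $|E[\Xi^\circ U_j]|_\infty\le C(j+1)$ and $\sum_j\gamma^jU_j=G\bar\delta$. Hence

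$$\frac qm=\sum_j\gamma^j\Big[(1-\omega_j)U_j'+N_j-\omega_j(P^jr+U_j)\Big].$$

Both the norm of each bracket and its covariance with $\Xi^\circ$ are at most $C(j+1)^3/m$. Summing proves (a).

(b) For distinct indices,

$$E[P_{t_1}\cdots P_{t_j}]=P^j,\qquad E[\Xi^\circ P_{t_1}\cdots P_{t_j}]=\sum_{i=1}^jP^{i-1}\Lambda P^{j-i}.$$

The other tuples form a fraction at most $j^2/m$. For every tuple, these two expectations have norms at most $1$ and $Cj$. Summing with weights $\gamma^j$ gives the first two claims.

Given $c$, the vectors $P_{t_1}\cdots P_{t_j}c$ belonging to disjoint tuples are independent. At most a fraction $j^2/m$ of pairs of tuples overlap. Thus $\|(\bar P^j-E\bar P^j)c\|_*\le j\|c\|_*/\sqrt m$. Together with the first claim, this gives the third. ■

### A.2 The Averaged TD Estimate

A subscript $t$ on $x,u,z,b$ denotes the value after round $t$, for $k\le t\le n-k$. Thus $y_t=u_{t-1}+z_{t-1}$ in the loop. Put $e_t=u_t-V$.

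**Lemma 11** *We have $\|e_t-t^{-1}G\sum_{i\le t}\delta_i\|_*\le Ct^{-3/4}$. In particular, $\|e_t\|_*\le Ct^{-1/2}$.*

**Proof** This is the usual averaging argument, carried out in the norm $\|\cdot\|_*$. With $h_t=x_t-V$,

$$h_t=(I-t^{-1/2}A)h_{t-1}+t^{-1/2}\big(\delta_t+\gamma(P_t-P)h_{t-1}\big).$$

For $t$ above a constant, it follows that

$$\|h_t\|_*^2\le\big(1-t^{-1/2}/H\big)\|h_{t-1}\|_*^2+C/t .$$

Lemma 10 gives $\|h_k\|_*^2\le C/k$, and the steps below that constant change only the constants. Induction gives $\|h_t\|_*\le Ct^{-1/4}$.

Solve the recursion for $Ah_{t-1}$ and use $te_t=kh_k+\sum_{k<i\le t}h_{i-1}$. With $q'$ the vector of Lemma 10(a) for the first block,

$$te_t=G\sum_{i\le t}\delta_i+q'+\gamma G\sum_{k<i\le t}(P_i-P)h_{i-1}-G\sum_{k<i\le t}\sqrt i\,(h_i-h_{i-1}).$$

The third term is a martingale of norm $O(t^{1/4})$. Summation by parts bounds the last term by $C(t^{1/4}+\sum_{i\le t}i^{-3/4})=O(t^{1/4})$. ■

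### A.3 Tracking the Balance

Put $m_t=n-t$, $\beta_t=m_t^{-1/2}$, $c_t=b_t/m_t$ and $d_t=z_t-Gc_t$. Then $c_k=d_k=0$ and

$$y_t-V=e_{t-1}+Gc_{t-1}+d_{t-1}.\tag{7}$$

Equation 2 and lines 7 and 8 of the algorithm give

$$c_t-c_{t-1}=\frac{\delta_t+\eta_t-A(e_{t-1}+d_{t-1})}{m_t},\tag{8}$$

$$d_t=(I-\beta_tA)d_{t-1}+\frac{e_{t-1}+d_{t-1}}{m_t}+\zeta_t,\tag{9}$$

where $\zeta_t=\beta_t\gamma(P_t-P)z_{t-1}-G(\delta_t+\eta_t)/m_t$ is a martingale difference.

**Lemma 12** *We have $\|c_t\|_*\le Cm_t^{-1/2}$, $\|d_t\|_*\le Cm_t^{-3/4}$ and*

$$\Big\|c_t-\sum_{k<i\le t}\frac{\delta_i}{m_i}\Big\|_*\le C\big(m_t^{-3/4}+(nm_t)^{-1/4}\big).$$

**Proof** First consider the times with $m_t\ge m_0$, for a constant $m_0$ chosen below. Let $K$ be one plus the maximum of $m_t^{1/2}(\|c_t\|_*+\|d_t\|_*)$ over these times. Then $K$ is finite, and

$$\|\eta_t\|_*\le C(t^{-1/2}+Km_t^{-1/2}),\qquad\|\zeta_t\|_*\le CK/m_t .$$

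Regard the last two terms of (9) as inputs to a linear recursion. The inputs $e_{t-1}/m_t$ with $t<\sqrt n$ have total norm $O(n^{-3/4})$. Since $I-\beta_tA$ is a contraction, their total effect obeys the same bound.

Every other predictable input has norm at most $CKm_t^{-5/4}$. Let $a_t$ be the norm of the response to these inputs and to the $\zeta_t$. By orthogonality and convexity,

$$a_t^2\le\Big((1-\beta_t/H)a_{t-1}+CKm_t^{-5/4}\Big)^2+\frac{CK^2}{m_t^2}\le(1-\beta_t/H)a_{t-1}^2+CK^2\beta_tm_t^{-3/2}.$$

Since $m_t^{-3/2}$ increases with $t$, induction gives $a_t\le CKm_t^{-3/4}$. Hence $\|d_t\|_*\le CKm_t^{-3/4}$.

Now sum (8). Splitting the sums at $n/2$ gives

$$\Big\|\sum_{k<i\le t}\frac{\eta_i}{m_i}\Big\|_*+\sum_{k<i\le t}\frac{\|d_{i-1}\|_*}{m_i}\le CKm_t^{-3/4},$$

$$\sum_{k<i\le t}\frac{\|e_{i-1}\|_*}{m_i}\le\frac{C(1+\ln(n/m_t))}{\sqrt n}\le C(nm_t)^{-1/4}.$$

Also, $\|\sum_{k<i\le t}\delta_i/m_i\|_*\le Cm_t^{-1/2}$. Therefore $K\le C+CKm_0^{-1/4}$, with $C$ independent of $m_0$. A large enough $m_0$ gives $K\le2C$, which proves the claims for $m_t\ge m_0$.

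At most $m_0$ steps remain. Each multiplies $1+\|c_t\|_*+\|d_t\|_*$ by at most a constant, and at these steps the claimed bounds are of constant order. ■

In particular,

$$\|y_t-V\|_*\le C(t^{-1/2}+m_t^{-1/2}).\tag{10}$$

The next lemma is needed because $\Xi$ has order $\sqrt n$, so the Cauchy–Schwarz inequality is too weak for the cross terms.

**Lemma 13** *We have $|E[\Xi c_{n-k}]|_\infty\le C$.*

**Proof** Write $[X]=E[\Xi X]$. The vector $\mu=[\delta_t]$ does not depend on $t$. Since $e_t$ depends only on the first $t$ rounds, Lemma 11 gives $|[e_t]-G\mu|_\infty\le Ct^{-1/4}$.

If $X$ depends only on rounds before $t$, then

$$[(P_t-P)X]=\Lambda\,EX.\tag{11}$$

Thus $|[\eta_t]|_\infty\le C(t^{-1/2}+m_t^{-1/2})$ and $|[\zeta_t]|_\infty\le C/m_t$. Equation 9 yields

$$|[d_t]|_\infty\le\big(1-\beta_t/H+1/m_t\big)|[d_{t-1}]|_\infty+C/m_t .$$

For $m_t\ge4H^2$ the first factor is at most $1-\beta_t/(2H)$, so induction gives $|[d_t]|_\infty\le Cm_t^{-1/2}$. The remaining steps again change only the constant.

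In (8), the term $\mu$ cancels between $[\delta_t]$ and $A[e_{t-1}]$. Hence

$$|[c_{n-k}]|_\infty\le C\sum_{k<t\le n-k}\frac{t^{-1/4}+m_t^{-1/2}}{m_t}\le C.\qquad■$$

### A.4 Proof of Theorem 4

Equation 4 follows from Lemma 10(a) with $m=n$.

Let $c=c_{n-k}$ and $Z=G\sum_{k<t\le n-k}\eta_t$. Summing (2) over the loop gives

$$\sum_{k<t\le n-k}(y_t-V)=G\sum_{k<t\le n-k}\delta_t+Z-kGc.\tag{12}$$

Let $q',q''$ be the vectors of Lemma 10(a) for the first and last blocks, and let $\hat G$ belong to the last block. Adding the two blocks to (12) gives

$$n(V^B-V)=G\sum_{t\le n}\delta_t+Z+q'+q''+k(\hat G-G)c.\tag{13}$$

By Lemmas 10 and 12, each of the last three terms has norm at most $C$.

*The variance of $Z$.* By (7) and Lemmas 11 and 12,

$$y_t-V=G\sum_{i<t}w_{ti}\delta_i+f_t,\qquad w_{ti}=\frac1{t-1}+\frac{\mathbf 1\{i>k\}}{m_i},$$

where $\|f_t\|_*\le C(t^{-3/4}+m_t^{-3/4}+(nm_t)^{-1/4})$. The $\delta_i$ with $i<t$ are independent, centered and independent of $P_t$. Hence

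$$E(G\eta_t)(s)^2=\kappa(s)\sum_{i<t}w_{ti}^2+O\big((t^{-1/2}+m_t^{-1/2})\|f_t\|_*\big).$$

The error terms sum to $O(1)$. Expanding $w_{ti}^2$ and summing over $k<t\le n-k$ produces three sums:

$$\sum_t\frac1{t-1}=\ln\frac nk+O(1),\qquad\sum_t\sum_{k<i<t}\frac1{m_i^2}=\sum_{m=k+1}^{n-k-1}\frac{m-k}{m^2}=\ln\frac nk+O(1),$$

$$\sum_t\frac2{t-1}\sum_{k<i<t}\frac1{m_i}\le\sum_t\frac2{t-1}\ln\frac n{n-t}=O(1).$$

Since $Z$ is a martingale,

$$EZ(s)^2=2\kappa(s)\ln(n/k)+O(1).\tag{14}$$

By (13) and Lemma 10(a), $n(V^B-V^{CE})$ differs from $Z$ by a vector of norm at most $C$. This proves (6).

*The cross terms.* Lemma 10(a) bounds $E[\Xi q']$ and $E[\Xi q'']$ by $C$. Equation 11 and the expectation of (12) give

$$E[\Xi Z]=\gamma G\Lambda\sum_{k<t\le n-k}E(y_t-V)=-k\gamma G\Lambda G\,Ec .$$

Split $\Xi$ into its last-block part $\Xi^\circ$ and the rest. By independence and Lemmas 10(b), 12 and 13,

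$$E\big[\Xi\,k(\hat G-G)c\big]=k\,E[\Xi^\circ\hat G]\,Ec+k(E\hat G-G)E[\Xi c]=k\gamma G\Lambda G\,Ec+O(1).$$

The two leading terms cancel. Thus $\Xi$ has covariance $O(1)$ with the sum of the last four terms of (13). Squaring coordinate $s$ of (13) and using $E\Xi^2=n\sigma^2(s)$ and (14) proves (5). ■

## Appendix B. Finite Precision and Proof of Corollary 5

We first record a pathwise bound. Suppose all rewards have absolute value at most 1. Then $|x_t|_\infty,|u_t|_\infty\le H$ and $|z_t|_\infty\le H\max_{i\le t-1}|c_i|_\infty$. Moreover,

$$c_t-c_{t-1}=(c_{t-1}+R_t+\gamma P_ty_t-y_t)/m_t .$$

So $1+\max_{i\le t}|c_i|_\infty$ grows by a factor of at most $1+C/m_t$ per step. All stored numbers and the output are therefore bounded by $n^C$.

The same estimates, applied to the difference of two runs, show that a rounding error is amplified by at most $n^C$. Hence words of $O(\ln n)$ bits give an output within $n^{-3}$ of the exact one. The two sparse systems can be solved to the required accuracy by $O(\ln n)$ sweeps. If rewards are bounded by $Sn$ instead of 1, the whole algorithm needs $O(kS\ln(Sn))$ bits.

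**Proof of Corollary 5** Let $\hat{\mathcal T}_m$ be the Bellman optimality operator of the first $m$ rounds, with fixed point $\hat Q_m$. Contraction gives

$$|\hat Q_m-Q^*|_\infty\le H\,|\hat{\mathcal T}_mQ^*-Q^*|_\infty .$$

Fix any constant $C'$, and take the constant in the corollary large enough. By Hoeffding's inequality, the right side is below $\Delta/2$ for both $m=k$ and $m=n$, with probability at least $1-n^{-C'}$.

On this event both empirical MDPs have the true optimal policy as their unique optimal policy. Both control estimates then equal the corresponding evaluation estimates for that policy. Off the event, all estimates are bounded by $n^C$. For large enough $C'$, the three expectations therefore differ by $O(n^{-2})$ from those of Theorem 4. ■

## Appendix C. Proof of Theorem 7

We fix the learner's seed and assume $E\|\hat V\|_2^2<\infty$, since otherwise there is nothing to prove. Write $P_{>t}$ for the transitions of rounds $t+1,\dots,n$, and put

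$$\mathcal H_t=\sigma(M_t,\,P_{>t},\,R_1,\dots,R_n).$$

The output is $\mathcal H_t$-measurable for every $t<n$.

### C.1 The Cost of Forgetting

The posterior mean of $r$ after $t$ rounds is $\hat r_t=\sum_{i\le t}R_i/(\alpha+t)$. Its increments $g_t=\hat r_t-\hat r_{t-1}$ are independent centered Gaussian vectors, independent of all transitions. Their covariances are $\tau_tI$, where

$$\tau_t=\frac1{(\alpha+t-1)(\alpha+t)} .$$

The vectors $g_1,\dots,g_t$ determine $R_1,\dots,R_t$, and conversely.

**Lemma 14** *Let $\Gamma$ be a bounded random matrix that depends only on the observed transitions, and let $L_t=\Gamma-E[\Gamma\mid\mathcal H_t]$. Then*

$$E\|\hat V-\Gamma\hat r_n\|_2^2\ge\sum_{t=1}^{n-1}\tau_{t+1}\,E\|L_t\|_2^2 .$$

**Proof** The vectors $g_{t+1},\dots,g_n$ are independent of the transitions and of $R_1,\dots,R_t$. They can therefore be dropped from the conditioning, so $L_t$ depends only on the transitions and on $g_1,\dots,g_t$.

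Put $\Phi=\sum_{t=1}^{n-1}L_tg_{t+1}$. Its terms are orthogonal, so $E\|\Phi\|_2^2$ equals the right side of the lemma.

Both $\hat V$ and $g_{t+1}$ are $\mathcal H_t$-measurable, while $E[L_t\mid\mathcal H_t]=0$. Hence $E\langle\Phi,\hat V\rangle=0$.

Finally, $g_{t+1}$ is independent of $(L_t,\Gamma,\hat r_n-g_{t+1})$. Thus

$$E\langle L_tg_{t+1},\Gamma\hat r_n\rangle=\tau_{t+1}E\langle L_t,\Gamma\rangle=\tau_{t+1}E\|L_t\|_2^2 .$$

It follows that $E\langle\Phi,\Gamma\hat r_n-\hat V\rangle=E\|\Phi\|_2^2$. The Cauchy–Schwarz inequality finishes the proof. ■

### C.2 Most of the Transition Counts Are Forgotten

Let $\hat P=(\alpha P^0+n\bar P_n)/(\alpha+n)$ be the posterior mean of $P$. Define

$$Y_t=\hat P-E[\hat P\mid P_{>t}],\qquad\nu_t=\frac1{\alpha+n-t}-\frac1{\alpha+n}.$$

**Lemma 15** *For $1\le t\le n$, we have $(1-2/\alpha)S\nu_t\le E\|Y_t\|_2^2\le S\nu_t$. For $\alpha\le t<n$,*

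$$E\big\|E[Y_t\mid\mathcal H_t]\big\|_2^2\le C\varepsilon S\nu_t .$$

**Proof** *Second moments.* Reveal the rounds in reverse order. Let $p_i$ be the posterior mean of the entry $P(s,v)$ after $i$ rounds, so that $Y_t(s,v)=p_n-p_{n-t}$. This martingale has increments $(J_{i+1}-p_i)/(\alpha+i+1)$, where $J_{i+1}$ is conditionally Bernoulli with mean $p_i$. Its variance is $\operatorname{Var}p_i=\frac i{\alpha+i}\operatorname{Var}P(s,v)$. Therefore

$$\sum_vEY_t(s,v)^2=\frac{\alpha}{\alpha+1}\big(1-\|P^0_s\|_2^2\big)\nu_t .$$

Since $\|P_s^0\|_2^2\le1/\alpha$, the first claim follows.

*Fourth moments.* The martingale Rosenthal inequality (Burkholder, 1973) states that differences $X_i$ satisfy

$$E\Big(\sum X_i\Big)^4\le C\,E\Big(\sum E[X_i^2\mid\text{past}]\Big)^2+C\sum EX_i^4 .$$

We have $\sum_{i=n-t}^{n-1}(\alpha+i+1)^{-2}\le\nu_t$ and $Ep_i^2\le EP(s,v)^2$. Hence

$$EY_t(s,v)^4\le C\nu_t^2\,EP(s,v)^2+\frac{C\nu_tP^0(s,v)}{(\alpha+n-t)^2}.$$

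Now $\sum_vEP(s,v)^2\le2/\alpha$. For $t\ge\alpha$, also $(\alpha+n-t)^2\nu_t=t(\alpha+n-t)/(\alpha+n)\ge\alpha/2$. Thus

$$\sum_{s,v}EY_t(s,v)^4\le CS\nu_t^2/\alpha.\tag{15}$$

*Information.* Let $\mathcal C=\sigma(P_{>t},R_1,\dots,R_n)$, and let $N_{sv}$ count the transitions from $s$ to $v$ in the first $t$ rounds. Given $\mathcal C$, the rows of $N$ are independent. Each is Dirichlet-multinomial, with $t$ trials and total parameter $a=\alpha+n-t$.

For any $\theta\in(0,1)$, such a row has the law of independent negative binomial variables with common parameter $\theta$, conditioned to sum to $t$. The conditioning event has probability $\binom{a+t-1}{t}\theta^t(1-\theta)^a$. Its integral over $\theta$ is $a/((a+t)(a+t+1))$. So for some $\theta$, the row is within relative entropy $2\ln(\alpha+n+1)$ of a product law.

Among all product laws, the product of the marginals minimizes this relative entropy. Writing $\mathsf H$ for entropy, we obtain

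$$\sum_{s,v}\mathsf H(N_{sv}\mid\mathcal C)-\mathsf H(N\mid\mathcal C)\le2S\ln(\alpha+n+1).$$

Let $I_{sv}=I(N_{sv};M_t\mid\mathcal C)$. Subadditivity of entropy given $(M_t,\mathcal C)$ now gives

$$\sum_{s,v}I_{sv}\le I(N;M_t\mid\mathcal C)+2S\ln(\alpha+n+1)\le CS\alpha\varepsilon^2.\tag{16}$$

*From information to variance.* Write $Y=Y_t(s,v)$ and $f=E[Y\mid M_t,\mathcal C]$. Let $\mu$ be the joint law of $N_{sv}$, $M_t$ and the variables generating $\mathcal C$. Let $\mu'$ be the law with the same conditional marginals under which $N_{sv}$ and $M_t$ are independent given $\mathcal C$.

We have $E_\mu[fY]=Ef^2$, and $E_{\mu'}[fY]=0$ because $E[Y\mid\mathcal C]=0$. Under either law, $E(fY)^2\le EY^4$. The Cauchy–Schwarz inequality gives

$$Ef^2=\int fY\,(\sqrt{d\mu}-\sqrt{d\mu'})(\sqrt{d\mu}+\sqrt{d\mu'})\le2\sqrt{EY^4}\,\sqrt{I_{sv}},$$

since $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ is at most the relative entropy of $\mu$ from $\mu'$, which is $I_{sv}$. Sum over $(s,v)$, apply Cauchy–Schwarz again, and use (15) and (16). ■

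### C.3 Longer Paths Contribute Little

For a stochastic matrix $J$, put $G(J)=(I-\gamma J)^{-1}$ and $F(J)=G(J)-\gamma J$, and let $p(J)$ be its largest entry. Each row of $J^j$ with $j\ge1$ is a probability vector with entries at most $p(J)$. Therefore

$$\text{every row of }G(J)-I\text{ has Euclidean norm at most }H\sqrt{p(J)}.\tag{17}$$

Let $\tilde P$ denote either $P$ or $\bar P_n$. The beta moment formula and $\alpha P^0(s,v)\le1$ give $EP(s,v)^j\le(j/\alpha)^j$. A binomial variable with mean $np$ has $j$-th moment at most $(np+j)^j$. In both cases, therefore, $E\tilde P(s,v)^j\le(2j/\alpha)^j$. Summing over the entries with $j=\lceil\ln S\rceil$ gives

$$E\,p(\tilde P)\le C\ln S/\alpha.\tag{18}$$

**Lemma 16** *For $1\le t\le n$, the matrix $Y_t'=E[F(\tilde P)\mid P_1,\dots,P_n]-E[F(\tilde P)\mid P_{>t}]$ satisfies*

$$E\|Y_t'\|_2^2\le CS\nu_t\ln S/\alpha .$$

**Proof** Reveal the transitions one at a time, taking the rounds in reverse order. Then $Y_t'$ is a sum of martingale increments. There is one for the $(i+1)$-th revealed sample of each state $s$, for $n-t\le i<n$.

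Fix such an increment. Given the samples revealed earlier, draw two independent candidates $v',v''$ for the new sample. Given outcome $v$, the posterior law of row $s$ is that of $(1-\theta)P_s^\circ+\theta\mathbf e_v^\top$. Here $\mathbf e_v$ is a unit vector, $P_s^\circ$ follows the previous posterior, and $\theta\sim\mathrm{Beta}(1,\alpha+i)$ is independent.

Use the same $\theta$, $P^\circ_s$ and other rows for both candidates, and couple the remaining samples through this mixture. This produces two matrices $\tilde P',\tilde P''$, each with the law of $\tilde P$, such that

$$\tilde P'-\tilde P''=\bar\theta\,\mathbf e_sh^\top,\qquad h=\mathbf e_{v'}-\mathbf e_{v''}.$$

If $\tilde P=P$, then $\bar\theta=\theta$. Otherwise, $\bar\theta=(1+\mathrm{Bin}(n-i-1,\theta))/n$. In both cases $\bar\theta$ is independent of the earlier samples and the candidates, and $E\bar\theta^2\le C/(\alpha+i)^2$.

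The resolvent identity gives

$$F(\tilde P')-F(\tilde P'')=\gamma\bar\theta\Big[(G(\tilde P')-I)\mathbf e_sh^\top G(\tilde P'')+\mathbf e_sh^\top(G(\tilde P'')-I)\Big].$$

By (17), its Frobenius norm is at most

$$2H\bar\theta\Big(\|(G(\tilde P')-I)\mathbf e_s\|_2+\sqrt{p(\tilde P'')}\Big).$$

Take the conditional mean of $F(\tilde P')-F(\tilde P'')$ given the earlier samples and both candidates. The second moment of the increment is half the second moment of this conditional mean. By the conditional Cauchy–Schwarz inequality, it is at most

$$\frac C{(\alpha+i)^2}\Big(E\|(G(\tilde P)-I)\mathbf e_s\|_2^2+E\,p(\tilde P)\Big).$$

The squared column norms sum to the squared Frobenius norm. So (17) and (18) bound the sum over $s$ by $CS\ln S/(\alpha(\alpha+i)^2)$. Finally, $\sum_{i=n-t}^{n-1}(\alpha+i)^{-2}\le2\nu_t$. ■

### C.4 Proof of Theorem 7

We may assume that $\varepsilon$ is below a small constant, since otherwise the claim is trivial. Let $\Gamma=E[G(\tilde P)\mid P_1,\dots,P_n]$.

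For $\tilde P=P$, rewards and transitions are independent under the posterior, so $V^{\rm Bayes}=\Gamma\hat r_n$. For $\tilde P=\bar P_n$, we have $V^{CE}=\frac{\alpha+n}n\Gamma\hat r_n$. The factor $\frac{\alpha+n}n\ge1$ only increases the bound of Lemma 14.

In both cases,

$$\Gamma-E[\Gamma\mid P_{>t}]=\gamma\chi Y_t+Y_t',$$

where $\chi$ equals $1$ or $(\alpha+n)/n$. Subtracting the conditional expectation given $\mathcal H_t$ is an orthogonal projection, and it maps this matrix to $L_t$. Lemmas 15 and 16 and the triangle inequality therefore give

$$E\|L_t\|_2^2\ge\gamma^2(1-C\varepsilon)S\nu_t\qquad(\alpha\le t<n).$$

By partial fractions,

$$\tau_{t+1}\nu_t=\frac1{(n+\alpha)(n+2\alpha)}\cdot\frac t{\alpha+t+1}\Big(\frac1{\alpha+t}+\frac1{\alpha+n-t}\Big).$$

Over $\alpha\le t<n$, each of the two fractions in parentheses sums to at least $\ln(n/\alpha)-C$. We also have $t/(\alpha+t+1)\ge1-2\alpha/(\alpha+t)$ and $(\alpha/n)\ln(n/\alpha)\le1$. Consequently,

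$$\sum_{t=\alpha}^{n-1}\tau_{t+1}\nu_t\ge\frac{2\ln(n/\alpha)-C}{n^2}.$$

Lemma 14 now gives the bound for both targets. The statement about risk follows because the risk of any estimate equals $\mathcal R(n)+E\|\hat V-V^{\rm Bayes}\|_2^2/S$. ■

## Appendix D. Proof of Theorem 9

Throughout the stated range of $\alpha$, both $\ln S/\alpha$ and $\alpha/n$ tend to zero uniformly.

*Converting risk into samples.* Let $\Gamma_m$ be the posterior mean of $G$ after $m$ rounds. The difference between the Bayes estimates after $n$ and $n-d$ rounds is

$$\Gamma_n(\hat r_n-\hat r_{n-d})+(\Gamma_n-\Gamma_{n-d})\hat r_{n-d}.\tag{19}$$

The two terms are orthogonal. The first has second moment $\nu_dE\|\Gamma_n\|_2^2$, which is $(1+o(1))S\nu_d$ by (17) and (18).

The coordinates of $\hat r_{n-d}$ are independent and centered, with variance at most $1/\alpha$. By exchangeability and Lemmas 15 and 16, the second term thus has second moment at most $CS\nu_d/\alpha$. Hence, for $d=O(\ln n)$,

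$$\mathcal R(n-d)-\mathcal R(n)=(1+o(1))\nu_d=(1+o(1))\,d/n^2.\tag{20}$$

*Lower bound.* Take $\alpha=k\ell^2$, which eventually lies in the range. Then $\varepsilon^2=O(C_0/\ell)\to0$ and $\ln(n/\alpha)=(1-o(1))\ln(n/k)$. Theorem 7, Equation 20 and the monotonicity of $\mathcal R$ give

$$D\ge(2\gamma^2-o(1))\ln(n/k).$$

*Upper bound.* We first bound $\kappa$. Given the process, the coordinates of $\delta_1$ are independent, with variances at most $1+H^2|r|_\infty^2$. The rows of $P_2-P$ are independent and centered. Applying (17) to each of the two factors $G$ in the definition of $\kappa$ gives

$$\frac1S\sum_s\kappa(s)\le\gamma^2\big(1+H\sqrt{p(P)}\big)^4\big(1+H^2|r|_\infty^2\big).$$

By (18) and $E|r|_\infty^2\le C\ln S/\alpha$, the prior mean of the right side is $\gamma^2+o(1)$. The same bound holds for any smaller discount factor. Condition (1) holds with $\rho^2=1+|r|_\infty^2$, whose prior mean is bounded.

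Put $\lambda=n/(\alpha+n)$. Then $\hat r_n=\lambda\bar r_n$ and $\hat P=\lambda\bar P_n+(1-\lambda)P^0$. Since $P^0$ maps every vector to a constant vector, substitution into the Bellman equation verifies that

$$G(\hat P)\hat r_n=\lambda\big(I+\gamma H(1-\lambda)P^0\big)(I-\gamma\lambda\bar P_n)^{-1}\bar r_n .$$

The right side is a fixed linear map applied to the certainty-equivalence estimate with discount $\gamma\lambda$. The map has spectral norm $1+o(1)$. Let $\hat V$ be the result of running Algorithm 1 with discount $\gamma\lambda$ and applying this map. By (6),

$$\frac1SE\|\hat V-G(\hat P)\hat r_n\|_2^2\le\frac{(2\gamma^2+o(1))\ln(n/k)}{n^2}.\tag{21}$$

Next we compare $G(\hat P)$ with $\Gamma_n$. The posterior mean of $P^j$ describes a $j$-step walk that updates its Dirichlet counts as it moves. Each step of this walk is within total variation $j/(\alpha+n)$ of a step of $\hat P$. Summing over $j$ gives $|\Gamma_n-G(\hat P)|_\infty\le C/n$. Since $\hat r_n$ is independent of the transitions,

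$$\frac1SE\|V^{\rm Bayes}-G(\hat P)\hat r_n\|_2^2\le C/n^2 .$$

So the excess risk of $\hat V$ also obeys the bound in (21).

It remains to respect the memory budget. Let the learner output zero if any reward exceeds $Sn$ in absolute value, and otherwise use the rounding of Appendix B. By the Gaussian tail bound and the pathwise bound there, this changes the output by $o(1/n)$ in root mean square per state. The learner uses at most $C_0kS\ell$ bits. Equation 20 now gives $D\le(2\gamma^2+o(1))\ln(n/k)$. ■

*Continuation values.* For the target $V-r$, the Bayes estimate is $(\Gamma_n-I)\hat r_n$. Subtracting $I$ does not change $L_t$, so the excess-risk bound of Theorem 7 still holds. In (19), the first term now has second moment at most $CS\nu_d\ln S/\alpha$, by (17) and (18). Giving up $d\le n/2$ rounds therefore raises the Bayes risk by at most $Cd\ln S/(\alpha n^2)$. Comparing the two bounds gives the claim of Section 6.

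## References

R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *IEEE Symposium on Foundations of Computer Science*, 2006.

arXiv:2612.20059. Optimal model-free sample complexity for time-homogeneous MDPs. Preprint, 2026.

D.L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

A. Durmus, E. Moulines, A. Naumov, and S. Samsonov. Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation. *Mathematics of Operations Research*, 2025.

J.L. Hodges and E.L. Lehmann. Deficiency. *Annals of Mathematical Statistics*, 41:783–801, 1970.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

C.J. Li, W. Mou, M.J. Wainwright, and M.I. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. In *Conference on Learning Theory*, 2022.

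X. Li, W. Yang, J. Liang, Z. Zhang, and M.I. Jordan. A statistical analysis of Polyak–Ruppert averaged Q-learning. In *International Conference on Artificial Intelligence and Statistics*, 2023.

X. Li and Y. Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. *Operations Research*, 70, 2022.

Q. Liu and A. Ihler. Distributed estimation, information loss and exponential families. In *Advances in Neural Information Processing Systems*, 2014.

B.T. Polyak and A.B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30:838–855, 1992.

R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *IEEE Symposium on Foundations of Computer Science*, 2016.

A. Sidford, M. Wang, X. Wu, L.F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.

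W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. In *Conference on Learning Theory*, 2019.

R.S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3:9–44, 1988.

S. Tu and B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. In *Conference on Learning Theory*, 2019.

H. van Seijen, S. Whiteson, H. van Hasselt, and M. Wiering. Exploiting best-match equations for efficient reinforcement learning. *Journal of Machine Learning Research*, 12:2045–2094, 2011.

M. Zurek and Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.
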